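# The Price of an Unknown Marginal in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\rho$ be an unknown probability measure on $X\times[0,1]$ whose regression function lies in a given set $\Theta$. DeVore, Kerkyacharian, Picard and Temlyakov bound the optimal expected error $e_m(\Theta)$ for $m$ samples from below by the optimal error $e_m(\Theta,\mu)$ of estimators that are told the marginal $\mu$. We ask how much this step can lose when $\mu$ is least favorable. For noiseless labels the analogous loss is known to be a constant factor. We show that with noise it is unbounded: there are priors for which knowing the marginal reduces the worst case error by a factor of order $\sqrt{\ln\ln m}$. We also show that this is nearly the largest possible gain. For every compact prior of continuous functions, the factor is at most of order $\sqrt{\ln\ln m\,\ln\ln\ln m}$, apart from an additive term of order $\sqrt{\ln m/m}$.

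## 1 Introduction

This paper concerns distribution free regression in the setting of DeVore, Kerkyacharian, Picard and Temlyakov [8]. Their upper bounds come from estimators that know nothing about the distribution of the inputs, while their lower bounds remain valid if this distribution is revealed. For classical smoothness priors the two sides have the same order. We study whether this is a feature of those priors or a general law.

### 1.1 The learning problem

Let $X$ be a cube in Euclidean space. After an affine change of variable, the bounded interval of labels is $Y=[0,1]$. A probability measure $\rho$ on $X\times Y$ has a marginal $\rho_X$ and a regression function $f_\rho(x):=E(y\,|\,x)$. An estimator maps $m$ independent samples $\mathbf z=((x_i,y_i))_{i=1}^m$ from $\rho$ to a function $f_{\mathbf z}$. For a finite measure $\nu$ we write $\|g\|_\nu^2:=\int g^2\,d\nu$.

A *prior* is a nonempty set $\Theta$ of functions from $X$ to $[0,1]$. Let $\mathcal M(\Theta)$ consist of all $\rho$ with $f_\rho\in\Theta$, and let $\mathcal M(\Theta,\mu)$ consist of those that also have $\rho_X=\mu$. Formulas (1.56) and (3.1) of [8] define

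$$e_m(\Theta):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M(\Theta)}E\|f_\rho-f_{\mathbf z}\|_{\rho_X},\qquad e_m(\Theta,\mu):=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal M(\Theta,\mu)}E\|f_\rho-f_{\mathbf z}\|_{\mu}.\tag{1.1}$$

We put

$$\bar e_m(\Theta):=\sup_\mu e_m(\Theta,\mu)\le e_m(\Theta).\tag{1.2}$$

This is the worst case error of a learner who is told the marginal. It is also the best lower bound for $e_m(\Theta)$ that any argument with a fixed marginal can give. Our question is how much larger $e_m(\Theta)$ can be.

### 1.2 The role of the marginal

The value of knowing $\rho_X$ has been studied mostly in classification, as a model for unlimited unlabeled data [3, 11]. It can be large if the admissible marginals are restricted [9], or if errors are compared one marginal at a time [7]. For the worst case over all marginals, the known results point the other way; see the summary in [10].

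The closest result to ours is due to Asilis, Devic, Dughmi, Sharan and Teng [1]. They prove that when labels are noiseless, revealing the marginal reduces the minimax expected loss by at most a factor $e$, for every class and every bounded loss.

With noisy labels, the two errors have been compared through entropy. Results for a fixed marginal can be found in [8, 15, 17]. For an unknown marginal, Rakhlin, Sridharan and Tsybakov [16] obtain rates from growth conditions on the empirical entropy. Bilodeau, Foster and Roy [5] do the same for conditional densities, with upper and lower bounds that agree up to powers of $\ln m$. We know of no earlier prior for which $e_m/\bar e_m$ is unbounded, and of no general comparison finer than a power of $\ln m$.

### 1.3 The results of this paper

Define

$$\Gamma_m:=\sup_\Theta\frac{e_m(\Theta)}{\bar e_m(\Theta)+\sqrt{\ln m/m}},$$

where $\Theta$ runs over the priors that are compact in $\mathcal C(X)$. Theorems 3.1 and 4.1 show that, for all large $m$,

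$$c\sqrt{\ln\ln m}\ \le\ \Gamma_m\ \le\ C\sqrt{\ln\ln m\;\ln\ln\ln m}.\tag{1.3}$$

Thus $\Gamma_m=(\ln\ln m)^{1/2+o(1)}$. The gap cannot be closed by taking a constant multiple of the number of samples. In our example, $c\,m\ln\ln m$ samples are needed without the marginal to match $m$ samples with it. Theorem 3.2 gives a single compact prior for which $\limsup e_m/\bar e_m=\infty$.

Both inequalities come from the same phenomenon. The natural substitute for $\rho_X$ is the empirical measure of the inputs. A sample from that measure contains repeated points, each with several independent labels, whereas we possess only one label per point. Where the regression function is expected to be very small, a single label $1$ may be noise, but several at the same point are conclusive.

In §3 we arrange this effect on about $\ln\ln m$ levels. Roughly speaking, a known marginal can make a level difficult only by producing repetitions, and these reveal the lower levels. An unknown marginal can make all levels difficult at once. In §4 we show that the missing repetitions can be simulated, at a cost proportional to $\ln(1/q)$ where the current estimate $q$ is small. Only about $\ln\ln m$ dyadic ranges of this cost occur, and we treat them one after another.

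We do not know whether the triple logarithm in (1.3), or the term $\sqrt{\ln m/m}$ in the definition of $\Gamma_m$, can be removed. Our estimators are not meant to be numerically efficient.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $m$ is larger than an absolute constant.

## 2 Poisson samples and aggregation

### 2.1 Poisson samples

We allow estimators to use auxiliary randomness, since averaging over it does not increase the expected error. We take their values in $[0,1]$. Replacing each $y_i$ by a Bernoulli variable of mean $y_i$ changes neither $\rho_X$ nor $f_\rho$. The quantities (1.1) are therefore unchanged if all labels are required to lie in $\{0,1\}$, and we assume this from now on. The measure with marginal $\mu$ and regression function $f$ is denoted by $\rho_{\mu,f}$. A sample point with label $1$ is called a *success*.

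For a finite measure $\nu$, the *Poisson sample* $\Pi(\nu,f)$ consists of $\mathrm{Poi}(\nu(X))$ independent draws from $\rho_{\nu/\nu(X),f}$. Its numbers of successes and failures in disjoint sets are independent Poisson variables. Poisson samples can be superposed, and they can be split at random into independent Poisson samples. If $N\sim\mathrm{Poi}(a)$, then

$$\Pr(N\ge k)\le (ea/k)^k\quad(k>0),\qquad E\frac1{N+1}\le\frac1a.\tag{2.1}$$

Writing $\mathcal K$ for the Kullback–Leibler information, we also have

$$\mathcal K(\mathrm{Poi}(a),\mathrm{Poi}(b))=a\ln(a/b)-a+b\le (a-b)^2/b.\tag{2.2}$$

By (2.1), the first half of $m$ samples from $\rho_{\mu,f}$ supplies a sample $\Pi(m\mu/16,f)$, except on an event of probability at most $1/m$. This event adds at most $1/m$ to an expected squared error, which is absorbed in all the bounds below.

### 2.2 Weighted aggregation

Define

$$\ell(u):=\ln\frac1{u(1-u)}\ge\ln4>1,\qquad \ell(0)=\ell(1):=\infty.$$

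The inequality of Kearns and Saul [12] (see [4] for a proof) states that a Bernoulli variable $y$ of mean $u\in(0,1)$ satisfies

$$Ee^{\lambda(y-u)}\le\exp\Big(\frac{(1-2u)\lambda^2}{4\ln((1-u)/u)}\Big),\qquad\lambda\in\mathbb R,$$

where the exponent is $\lambda^2/8$ at $u=1/2$. It implies

$$Ee^{\lambda(y-u)}\le e^{\lambda^2/(4\ell(u))}.\tag{2.3}$$

Indeed, by symmetry we may take $u\le1/2$. The comparison of exponents then reduces to $(1-u)\ln(1-u)-u\ln u\ge0$. This function is concave on $[0,1/2]$ and vanishes at both ends.

The following lemma uses the defensive forecasting argument of Vovk and his coauthors (see [6]), with a learning rate that depends on the forecast.

**Lemma 2.1** *Let $q:X\to(0,1)$ be a Borel function, and put $\theta(x,u):=\min\{\ell(q(x)),\ell(u)\}$. Let $Q$ be a probability measure on a countable set of Borel functions $g:X\to[0,1]$. From $q$, $Q$ and $N\ge0$ samples of $\rho_{\mu,f}$ one can construct an estimator $\hat u$ with the following property. If $\ell(q)\le L$ holds $\mu$-almost everywhere, then for every probability measure $P$ on the same set,*

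$$E\int\theta(x,\hat u(x))(f-\hat u)^2\,d\mu\le\frac{\mathcal K(P,Q)}{N+1}+L\int\|f-g\|_\mu^2\,dP(g).\tag{2.4}$$

**Proof:** For $u,a\in[0,1]$ put

$$\gamma(x,u,a,y):=\theta(x,u)\,[(y-u)^2-(y-a)^2].$$

The bracket equals $2(a-u)(y-u)-(a-u)^2$, and $\theta(x,u)\le\ell(u)$. Hence (2.3) gives

$$ue^{\gamma(x,u,a,1)}+(1-u)e^{\gamma(x,u,a,0)}\le1.\tag{2.5}$$

For $u\in\{0,1\}$ this inequality is immediate.

We define functions $u_1,\dots,u_{N+1}$ recursively. Let $\gamma_i(g):=\gamma(x_i,u_i(x_i),g(x_i),y_i)$ and $dQ_t:=\exp(\sum_{i<t}\gamma_i)\,dQ$. For fixed $x$, the functions

$$F_y(u):=\int e^{\gamma(x,u,g(x),y)}\,dQ_t(g),\qquad y=0,1,$$

are continuous, with $F_0(0)\le F_1(0)$ and $F_0(1)\ge F_1(1)$. Let $u_t(x)$ be the smallest solution of $F_0(u)=F_1(u)$. By (2.5), the common value is at most the mass of $Q_t$. The masses of the $Q_t$ therefore do not increase.

For the analysis only, add an $(N+1)$-st sample. Then $\int\exp(\sum_{t\le N+1}\gamma_t)\,dQ\le1$, and the variational formula for $\mathcal K$ gives

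$$\sum_{t=1}^{N+1}\int\gamma_t\,dP\le\mathcal K(P,Q).$$

Given the first $t-1$ samples, the expectation of $\gamma_t(g)$ is

$$\int\theta(x,u_t(x))\,[(f-u_t)^2-(f-g)^2]\,d\mu.$$

Choosing $\hat u$ uniformly from $u_1,\dots,u_{N+1}$ proves (2.4). □

Take $q\equiv1/2$ and let $Q$ be uniform on a finite set $\mathcal H$. We recover the familiar aggregation bound (see [2])

$$E\|f-\hat u\|_\mu^2\le\min_{g\in\mathcal H}\|f-g\|_\mu^2+\frac{\ln\#\mathcal H}{N+1}.\tag{2.6}$$

## 3 Lower bounds

This section establishes the following two results.

**Theorem 3.1** *For every large $m$ there is a finite prior $\Theta_m\subset\mathcal C(X)$ such that*

$$\bar e_m(\Theta_m)\le C\sqrt{\frac{\ln m}{m}},\qquad e_{m'}(\Theta_m)\ge c\sqrt{\frac{\ln m\,\ln\ln m}{m'}}\quad\text{for all }m'\ge m.\tag{3.1}$$

**Theorem 3.2** *For every positive sequence $\epsilon_m\to0$ there is a compact prior $\Theta\subset\mathcal C(X)$ such that, for infinitely many $m$,*

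$$\bar e_m(\Theta)\le C\sqrt{\frac{\ln m}{m}},\qquad e_m(\Theta)\ge\epsilon_m\sqrt{\frac{\ln m\,\ln\ln m}{m}}.$$

### 3.1 Construction of the prior

Write $[k]:=\{1,\dots,k\}$. Let $n$ be the power of two with $\ln m\le n<2\ln m$, and put

$$s:=n^3,\qquad b_j:=n^{256^j},\qquad v_j:=b_j^{24}.$$

Let $J$ be the largest integer with $\ln v_J\le n/8$. Then

$$J\ge c\ln\ln m,\qquad 2^J\le\sqrt n,\qquad v_J\le m.\tag{3.2}$$

Our functions are indexed by words $w=(w_1,\dots,w_J)$ with $w_j\in[v_j^{2n}]$. We write $w^j:=(w_1,\dots,w_j)$. There are at most $v_j^{3n}$ prefixes of length $j$, and hence at most $e^{n^2}$ words.

**Tags.** We first encode prefixes by Reed–Solomon codes. For $i<j\le J$, let $\mathbb F_{ij}$ be the field with $v_i^{3\cdot2^{j-i}}$ elements, and identify $[s]$ with a subset of it. There are $v_i^{3n}$ polynomials of degree less than $n2^{i-j}$ over $\mathbb F_{ij}$. Assign distinct ones to the prefixes $w^i$.

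Let $H_j:=\prod_{i<j}\mathbb F_{ij}$, with $H_1$ a single point. Let $\eta_j(w^{j-1},t)\in H_j$ list the values at $t\in[s]$ of the polynomials assigned to $w^1,\dots,w^{j-1}$. We have

$$\ln\#H_j\le72\sum_{l\ge1}(2/256)^l\,\ln b_j\le\ln b_j.$$

**Levels.** Level $j$ is the set $X_j:=[s]\times[v_j]\times H_j$. Its three coordinates are called *position*, *value* and *tag*. Note that $\#X_j\le b_j^{26}$. Let $X_*$ be the disjoint union of $X_1,\dots,X_J$ and one further point $x_0$.

To each prefix $w^j$ we shall attach maps $c_j(w^j,\cdot):[s]\to[v_j]$ and $\varepsilon_j(w^j,\cdot):X_j\to\{0,1\}$. Define

$$S_j(w):=\{(t,\,c_j(w^j,t),\,\eta_j(w^{j-1},t)):t\in[s]\},\qquad S(w):=\bigcup_jS_j(w).$$

The set $S_j(w)$ depends only on $w^j$. By the choice of tags, for $i<j$,

$$\#(S_j(w)\cap S_j(\tilde w))\ge n2^{i-j}\quad\Longrightarrow\quad w^i=\tilde w^i.\tag{3.3}$$

Put $g_w(x_0):=0$ and

$$g_w(x):=b_j^{-1}+b_j^{-4}\varepsilon_j(w^j,x),\qquad x\in X_j.$$

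Finally, let $f_w:=1$ on $S(w)$ and $f_w:=g_w$ elsewhere. The term $b_j^{-1}$ produces successes that hide those coming from $S_j(w)$. The second term is visible only to a marginal that gives a great deal of weight to level $j$.

**Lemma 3.3** *The maps $c_j,\varepsilon_j$ can be chosen so that, for every $j$:*

*(i) For any $b_j$ distinct prefixes $w^j$, there are fewer than $b_j^{10}$ points at which all the functions $\varepsilon_j(w^j,\cdot)$ agree.*

*(ii) For any $b_j^{11}$ distinct prefixes $w^j$, the union of the sets $S_j(w)$ has at least $b_j^{11}(s-10n)$ points.*

*(iii) Fix $w^{j-1}$ and at most $n$ distinct positions. If $w_j$ is uniform, the vector of values of $c_j(w^j,\cdot)$ at these positions is within $1/n$ of uniform in total variation.*

**Proof:** Choose all values of these maps independently and uniformly. Write $b=b_j$ and $v=v_j$. By a union bound, (i) fails with probability at most

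$$v^{3nb}\,(b^{26}2^{1-b})^{b^{10}}.$$

For (ii), fix $L:=b^{11}$ prefixes and reveal their $Ls$ values one at a time. Each repeats an earlier value at the same position with conditional probability at most $L/v$. The probability of at least $10nL$ repetitions is therefore at most

$$\binom{Ls}{10nL}(L/v)^{10nL}\le(sL/v)^{10nL}\le v^{-5nL}.$$

There are at most $v^{3nL}$ choices of prefixes, so (ii) fails with probability at most $v^{-2nL}$.

For (iii), it suffices to consider exactly $n$ positions. The number of $w_j$ giving a prescribed vector of values is binomial with mean $v^n$. By Chernoff's inequality, its relative deviation exceeds $1/n$ with probability at most $2\exp(-v^n/(3n^2))$. There are at most $v^{5n}$ such events.

For large $n$, the sum of all these failure probabilities over $j$ is less than one. □

To pass to the cube, identify $X_*$ with a subset of $X$. Choose continuous functions $\varphi_x:X\to[0,1]$, $x\in X_*$, with disjoint supports and $\varphi_x(x)=1$. Put

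$$Tf:=\sum_{x\in X_*}f(x)\varphi_x,\qquad\Theta_m:=\{Tf_w\}_w.$$

### 3.2 Estimation with a known marginal

The parameter $h$ in the next proposition is needed only for Theorem 3.2.

**Proposition 3.4** *Let a marginal $\mu$ and $h\in(0,1]$ be given. From the first half of $m$ samples one can construct a set $\mathcal H$ of at most $e^n$ functions such that, whenever $\rho_X=\mu$ and $f_\rho\in h\Theta_m$,*

$$E\min_{g\in\mathcal H}\|f_\rho-g\|_\mu^2\le Cn/m.$$

**Proof:** Let $f_\rho=hTf_w$, and pass to a Poisson sample as in §2.1. For $x\in X_*$, let $N(x)$ count the successes in the support of $\varphi_x$. These counts are independent Poisson variables with means $\nu(x)f_w(x)$, where

$$\nu(x):=\frac{hm}{16}\int\varphi_x\,d\mu$$

is known and $\nu(X_*)\le m$. Since $\|hTf\|_\mu^2\le(16/m)\|f\|_\nu^2$, it suffices to find at most $e^n$ functions $F$ on $X_*$ with

$$E\min_F\|F-f_w\|_\nu^2\le Cn.\tag{3.4}$$

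*Step 1: a rough estimate.* Put $D(w,w'):=\|\sqrt{f_w}-\sqrt{f_{w'}}\|_\nu$, and let $\hat w$ maximize the likelihood of the counts. Markov's inequality for the square root of the likelihood ratio gives $\Pr(\hat w=w')\le e^{-D(w,w')^2/2}$. Hence the event

$$\mathcal E:=\{D(w,\hat w)\le2n\}$$

fails with probability at most $e^{-n^2}$.

Outside $S(w)$ we have $|\sqrt{g_{\hat w}}-\sqrt{g_w}|\le|\sqrt{f_{\hat w}}-\sqrt{f_w}|$. Also, $g_w,g_{\hat w}\le2/b_1$ everywhere. Thus, on $\mathcal E$,

$$\|f_{\hat w}-f_w\|_\nu^2\le16n^2,\qquad\int_{X_*\setminus S(w)}(g_{\hat w}-f_w)^2\,d\nu\le\frac{32n^2}{b_1}\le1.\tag{3.5}$$

*Step 2: short lists.* Let $P_j:=\{x\in X_j:\nu(x)\ge1/s\}$. Call level $j$ *sparse* if $\#(S_j(w)\cap P_j)\le11n$. This depends only on $\nu$ and $w$. We construct a list $\mathcal L_j$ of fewer than $b_j^{11}$ prefixes which, on $\mathcal E$, contains $w^j$ unless level $j$ is sparse.

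Suppose first that $\#P_j\ge b_j^{11}$. Let $\mathcal L_j$ consist of the prefixes of length $j$ of all $w'$ with $D(w',\hat w)\le2n$. Each point of $P_j\setminus S_j(\hat w)$ at which the maps $\varepsilon_j$ of $w'$ and $\hat w$ differ contributes at least $b_j^{-8}/(4s)$ to $D(w',\hat w)^2$. These maps therefore differ at no more than $s+16n^2sb_j^8\le b_j^9$ points of $P_j$. If $\mathcal L_j$ had $b_j$ members, their maps would all agree at $b_j^{11}-b_j^{10}\ge b_j^{10}$ points or more, contrary to (i).

Suppose next that $\#P_j<b_j^{11}$. Let $\mathcal L_j$ consist of the prefixes whose set $S_j$ has more than $11n$ points in $P_j$. If there were $b_j^{11}$ of them, then by (ii) the union of their sets would have more than $(11n-10n)b_j^{11}$ points in $P_j$. This is impossible.

*Step 3: repeated successes.* Define

$$V:=\{x\in X_*:N(x)\ge\max(30,\nu(x)/2)\}.$$

By (2.1), a point of $X_j\setminus S(w)$ belongs to $V$ with probability at most $(4e/b_j)^{30}$. Since $\#X_j\le b_j^{26}$ and $N(x_0)=0$,

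$$\Pr(V\not\subset S(w))\le1/n.\tag{3.6}$$

For $x\in S(w)$, put $p(x):=\Pr(x\in V)$. Then

$$\nu(x)(1-p(x))\le Cp(x)^{1/30}.\tag{3.7}$$

Indeed, if $\nu(x)\le60$, then $p(x)\ge e^{-60}\nu(x)^{30}/30!$. Otherwise Chebyshev's inequality gives $1-p(x)\le4/\nu(x)$.

For a sparse level put $\sigma_j:=\sum_{x\in S_j(w)\cap P_j}p(x)\le11n$. Let $i_*$ be the largest $i\ge1$ for which some sparse level $j>i$ has $\sigma_j\ge2n2^{i-j}$. If there is no such $i$, put $i_*:=0$. Maximality, together with $\sigma_j\le11n$ in the case $j=i_*+1$, gives

$$\sigma_j\le22n\,2^{i_*-j}\qquad\text{for every sparse }j>i_*.$$

We also have $\nu(S_j(w)\setminus P_j)\le1$. By (3.7) and Hölder's inequality,

$$E\sum_{\substack{j>i_*\\ j\text{ sparse}}}\nu(S_j(w)\setminus V)\le J+C\sum_{\substack{j>i_*\\ j\text{ sparse}}}n^{29/30}\sigma_j^{1/30}\le Cn.\tag{3.8}$$

Let $\tilde w$ be any word with $V\subset S(\tilde w)$, or an arbitrary word if none exists. If $i_*\ge1$, take a level $j$ as in its definition. Then $\sigma_j\ge2\sqrt n$ by (3.2). By Chernoff's inequality, $V$ contains at least $\sigma_j/2\ge n2^{i_*-j}$ points of $S_j(w)$, except with probability $e^{-\sigma_j/8}\le1/n$. Together with (3.3) and (3.6), this shows that with probability at least $1-2/n$,

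$$V\subset S(w)\qquad\text{and}\qquad S_j(\tilde w)=S_j(w)\ \text{ for all }j\le i_*.\tag{3.9}$$

*Step 4: the candidates.* On each level $j$, choose one of the following sets: $V\cap X_j$, or $S_j(\tilde w)$, or the set $S_j$ of a prefix in $\mathcal L_j$. Let $F$ equal $1$ on the chosen sets and $g_{\hat w}$ elsewhere. Our candidates are all such $F$, together with $f_{\hat w}$. Whatever the data, their number is at most

$$1+\prod_j(b_j^{11}+2)\le v_J\le e^n.$$

Suppose that $\mathcal E$ and (3.9) hold. Then one candidate uses $V\cap X_j$ on the sparse levels $j>i_*$ and the exact set $S_j(w)$ on all other levels. By (3.5), its squared error is at most $1$ plus the sum inside the expectation in (3.8). If $\mathcal E$ holds but (3.9) fails, we use $f_{\hat w}$. The left side of (3.4) is therefore at most

$$Cn+16n^2\cdot\frac2n+me^{-n^2}\le Cn.\qquad\square$$

### 3.3 Estimation with an unknown marginal

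**Proposition 3.5** *For $m'\ge m$ and $h\in(0,1]$, we have $e_{m'}(h\Theta_m)\ge ch\sqrt{nJ/m'}$.*

**Proof:** Labels for $hf$ can be produced from labels for $f$ by retaining each success with probability $h$. We may therefore take $h=1$. We use only marginals supported on $X_*$.

Let $U_A$ denote the uniform probability measure on $A$. Put

$$S'_j(w):=\{(t,a,\eta_j(w^{j-1},t)):t\in[s],\ a\in[v_j]\}.$$

This set depends only on $w^{j-1}$, and it fills a fraction at least $1/b_j$ of $X_j$. Choose $w$ uniformly, and let

$$\nu_w:=\sum_{j=1}^J\Big(b_j^3\,U_{X_j}+\frac n4\,U_{S_j(w)}\Big)+\omega\,\delta_{x_0}.$$

Here $\omega$ makes the total mass $2m'$. It is independent of $w$, and nonnegative by (3.2). The marginal is $\mu_w:=\nu_w/(2m')$. For an estimator $\hat f$, put

$$\Delta:=\sum_j\int(\hat f-f_w)^2\,d\big(U_{S_j(w)}+U_{S'_j(w)}\big).$$

Since $b_j^2\ge n/4$,

$$\Delta\le2J,\qquad\|\hat f-f_w\|_{\mu_w}^2\ge\frac{n\Delta}{8m'}.\tag{3.10}$$

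First let $\hat f$ be computed from $\mathbf z\sim\Pi(\nu_w,f_w)$. Fix $j$. Let $x^*$ be a uniform point of $S_j(w)$, drawn independently of $\mathbf z$ given $w$. Let $x'$ be obtained from $x^*$ by replacing its value coordinate with an independent uniform one. Thus $x'$ is uniform on $S'_j(w)$. We claim that

$$\text{the laws of }(\mathbf z,x^*)\text{ and }(\mathbf z,x')\text{ are within }CJ/n\text{ in total variation.}\tag{3.11}$$

On level $i$, the sample is the union of a *background* $\Pi(b_i^3U_{X_i},f_w)$ and a *signal* $\Pi(\frac n4U_{S_i(w)},1)$. We modify the joint law of $(\mathbf z,x^*,x')$ in two ways.

First, replace each background by $\Pi(b_i^3U_{X_i},1/b_i)$. Coupling the labels shows that the cost in total variation on level $i$ is at most $b_i^3(b_i^{-4}+v_i^{-1})\le1/n$. The backgrounds are now independent of $w$.

Second, delete the signals on levels $i=J,J-1,\dots,j+1$, in this order. When level $i$ is reached, condition on $w^{i-1}$. The letter $w_i$ then affects nothing except the signal on level $i$. Except with probability $C/n$, this signal has fewer than $n$ points, all at distinct positions. By (iii), its law is within $C/n$ of $\Pi(\frac n4U_{S'_i(w)},1)$.

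Adding the latter sample to the background only changes the mean number of uniformly placed successes in $S'_i(w)$, from some $\lambda\ge b_i$ to $\lambda+n/4$. By (2.2) and Pinsker's inequality, this changes the law by at most $n/\sqrt{b_i}\le1/n$. Each deletion therefore costs at most $C/n$.

Now condition on $w^{j-1}$. The letter $w_j$ affects only $x^*$ and the signal on level $j$. Except with probability $C/n$, these comprise at most $n$ points with distinct positions. Given such positions, the tags are determined, and by (iii) the values are within $1/n$ of being independent and uniform. The same holds with $x'$ in place of $x^*$. This proves (3.11).

We have $f_w(x^*)=1$ and $Ef_w(x')\le3/b_j$. Hence

$$E(\hat f-f_w)^2(x^*)+E(\hat f-f_w)^2(x')\ge E\big[(\hat f(x^*)-1)^2+\hat f(x^*)^2\big]-\frac{CJ}n\ge\frac13.$$

Summing over $j$ gives $E\Delta\ge J/3$.

The Poisson sample has at least $m'$ points except with probability $2/m'$. Hence every estimator based on $m'$ samples has $E\Delta\ge J/4$. By (3.10), $E\sqrt\Delta\ge E\Delta/\sqrt{2J}\ge c\sqrt J$, and the proposition follows. □

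### 3.4 Proofs of the theorems

**Proof of Theorem 3.1:** Apply (2.6), with the second half of the sample, to the set $\mathcal H$ of Proposition 3.4. This gives the first inequality in (3.1). The second follows from Proposition 3.5 and (3.2). □

**Proof of Theorem 3.2:** Choose increasing integers $m_k$ recursively, with $h_1:=1$ and $h_{k+1}:=m_k^{-1/2}$. By Proposition 3.5, we can take $m=m_k$ so large that

$$m\ge\sum_{i<k}\#\Theta_{m_i},\qquad e_m(h_k\Theta_m)\ge\epsilon_m\sqrt{\ln m\,\ln\ln m/m}.$$

The set $\Theta:=\{0\}\cup\bigcup_kh_k\Theta_{m_k}$ is compact, because its parts are finite and $h_k\to0$. It inherits the lower bound at each $m=m_k$.

For the upper bound at $m=m_k$, take $\mathcal H$ from Proposition 3.4 with $h=h_k$. Add to it the zero function and all members of $h_i\Theta_{m_i}$ with $i<k$. Every member of a later part is uniformly within $m^{-1/2}$ of zero. Now apply (2.6). □

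## 4 Estimates for $f_\rho$ without the marginal

We now show that no prior can behave much worse than those of §3.

**Theorem 4.1** *For every prior $\Theta$ that is compact in $\mathcal C(X)$,*

$$e_m(\Theta)\le C\sqrt{\ln\ln m\;\ln\ln\ln m}\ \,\bar e_m(\Theta)+C\sqrt{\frac{\ln m}m}.\tag{4.1}$$

It suffices to prove (4.1) for arbitrary priors on a finite set. Indeed, given $\epsilon>0$, equicontinuity provides a finite set $X_0\subset X$ and a Borel map $\pi:X\to X_0$ with $|f-f\circ\pi|\le\epsilon$ for all $f\in\Theta$. Coupling the labels gives

$$e_m(\Theta)\le e_m(\Theta|_{X_0})+(m+1)\epsilon,$$

while $\bar e_m(\Theta|_{X_0})\le\bar e_m(\Theta)$.

For the rest of this section, $X$ is finite. Put

$$\kappa:=1+m\,\bar e_m(\Theta)^2.$$

Fix $x_0\in X$ and $a\in[0,1]$, and let

$$\Theta^a:=\{f\in\Theta:|f(x_0)-a|\le1/(100m)\}.$$

Until the last paragraph of the proof, we assume that $f\in\Theta^a$ and that $a$ is known.

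### 4.1 Estimators for a known intensity

**Lemma 4.2** *For every measure $\nu$ with $\nu(X)\le m$ there is a deterministic estimator $A_\nu$, based on $\Pi(\nu,f)$, such that $E\|A_\nu-f\|_\nu^2\le C\kappa$ for all $f\in\Theta^a$.*

**Proof:** We may assume $\nu\ne0$. Consider the mixture

$$\mu:=\frac{\nu}{100m}+\Big(1-\frac{\nu(X)}{100m}\Big)\delta_{x_0}.$$

We imitate $m$ samples from $\rho_{\mu,f}$. The number $N'$ of draws from the first component is binomial with mean $\nu(X)/100$. We take these draws from the $N$ points of the Poisson sample. By (2.1), there are too few with probability at most $E[N'/(N+1)]\le1/100$. The other draws are placed at $x_0$ and given Bernoulli labels of mean $a$, which costs at most $1/100$ in total variation.

Apply an estimator for $\mu$ whose expected error is at most $\sqrt{\kappa/m}$. By Markov's inequality, we obtain $\hat f$ with

$$\Pr\big(\|\hat f-f\|_\nu^2\le\kappa_1\big)\ge0.97,\qquad\kappa_1:=10^6\kappa.\tag{4.2}$$

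To bound a second moment, we combine the majority device of [14] with Lepski's intersection method [13]. For each $k\ge1$, split the sample into $k$ independent samples of intensity $\nu/k$, and apply (4.2) to each. Let $\mathcal S_k$ consist of the functions $X\to[0,1]$ that are within $\sqrt{k\kappa_1}$, in $\|\cdot\|_\nu$, of more than half of the $k$ estimates. This set has diameter at most $2\sqrt{k\kappa_1}$, and for $k\ge m$ it contains every such function. By Hoeffding's inequality, $\Pr(f\notin\mathcal S_k)\le e^{-k/3}$.

Choose $A_\nu$ from $\bigcap_{l\ge k}\mathcal S_l$, with the least $k$ for which this set is nonempty. Let $k_*$ be the least $k$ for which it contains $f$. Then both $A_\nu$ and $f$ belong to $\mathcal S_{k_*}$, so

$$E\|A_\nu-f\|_\nu^2\le4\kappa_1Ek_*\le C\kappa.$$

Finally, average over the auxiliary randomness. □

For $\nu(X)>m$ we put $A_\nu:=0$.

### 4.2 Repeated labels

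If labels could be requested repeatedly, the empirical measure would be an adequate substitute for the marginal. The next lemma is a Poisson version of the comparison in [1].

**Lemma 4.3** *Let $\nu(X)\le m/16$. Let $\xi$ be the random measure with independent masses $\xi(x)\sim\mathrm{Poi}(\nu(x))$. Given $\xi$, let $\mathbf d\sim\Pi(\xi,f)$, and put*

$$G(x):=A_{\xi+\delta_x}(\mathbf d)(x).$$

*Then $E\|G-f\|_\nu^2\le C\kappa$.*

**Proof:** For fixed $\xi$, let $\phi(\xi,x)$ be the mean squared error at $x$ of $A_\xi$ applied to $\Pi(\xi,f)$. A sample $\Pi(\xi+\delta_x,f)$ is the union of $\mathbf d$ and an independent sample that is empty with probability $1/e$. Hence

$$E\big[(G(x)-f(x))^2\,\big|\,\xi\big]\le e\,\phi(\xi+\delta_x,x).$$

The Poisson distribution satisfies $\nu(x)E\phi(\xi+\delta_x,x)=E[\xi(x)\phi(\xi,x)]$. Summing over $x$ and using Lemma 4.2, we obtain

$$E\|G-f\|_\nu^2\le C\kappa+e\,E[\xi(X);\ \xi(X)>m].$$

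The last expectation equals $\nu(X)\Pr(\xi(X)\ge m)$, which is at most $1$ by (2.1). □

An actual sample has only one label for each of its points. We next show how to turn that label into a Poisson number of labels when $p=f(x)$ is known, and we measure the cost of using a guess $q$ instead.

**Lemma 4.4** *Fix $q\in(0,1)$. There are distributions $P_p(\cdot|y)$ on pairs of nonnegative integers, for $p\in[0,1]$ and $y\in\{0,1\}$, with the following properties. If $y$ is Bernoulli with mean $p$, then a draw from $P_p(\cdot|y)$ has law $\mathrm{Poi}(p)\otimes\mathrm{Poi}(1-p)$, and*

$$E\,\mathcal K\big(P_p(\cdot|y),P_q(\cdot|y)\big)\le6\,\ell(q)(p-q)^2.\tag{4.3}$$

**Proof:** By exchanging the two labels, we may assume $q\le1/2$. Draw independent variables $N_1\sim\mathrm{Poi}(yp)$ and $N_0\sim\mathrm{Poi}(1-p)$. Output $(y(1+N_1),N_0)$ with probability $1/(1+N_1)$, and $(0,N_0)$ otherwise. For $k\ge1$, the first coordinate equals $k$ with probability

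$$p\cdot\frac{e^{-p}p^{k-1}}{(k-1)!}\cdot\frac1k=\frac{e^{-p}p^k}{k!}.$$

It is independent of the second coordinate, so the law is as stated.

By the data processing inequality, the left side of (4.3) is at most

$$p\,\mathcal K(\mathrm{Poi}(p),\mathrm{Poi}(q))+\mathcal K(\mathrm{Poi}(1-p),\mathrm{Poi}(1-q)).$$

By (2.2), the second term is at most $2(p-q)^2$. The same bound holds for the first term if $p\le2q$. If $p>2q$, the first term is at most $p^2\ln(1/q)\le4\ell(q)(p-q)^2$. □

### 4.3 Improving an estimate

For $q:X\to(0,1)$, define the weighted error

$$W_\nu(q):=\int\ell(q)(f-q)^2\,d\nu.$$

The weight that is lost in Lemma 4.4 is the one that is gained in Lemma 2.1. This produces a contraction.

**Proposition 4.5** *There are absolute constants $B,C_0\ge1$ and a rule which, given $q$ and a sample $\Pi(B\nu,f)$, but not $\nu$, returns $q^+:X\to(0,1)$ with $\ell(q^+)\le\ell(q)+B$. If $\nu(X)\le m/16$ and $\ell(q)\le L$ on the support of $\nu$, then*

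$$EW_\nu(q^+)\le\tfrac18W_\nu(q)+C_0\kappa L.\tag{4.4}$$

**Proof:** Choose $\delta\in(0,1/2]$ so that $\lambda:=1+\ln(1/\delta)$ satisfies $7\delta\lambda\le1/8$. Put $B:=1+1/\delta$. Split the data into independent samples $\mathbf z\sim\Pi(\nu,f)$ and $\mathbf z'\sim\Pi(\nu/\delta,f)$.

Let $\xi$ be the counting measure of the inputs in $\mathbf z$. For each $(x,y)\in\mathbf z$, apply Lemma 4.4 with the guess $q(x)$. Draw numbers of successes and failures at $x$ from $P_{f(x)}(\cdot|y)$, independently for different sample points. Given $\xi$, the result $\mathbf d$ has law $\Pi(\xi,f)$.

Let $P_{\mathbf z}$ be the conditional law, given $\mathbf z$, of the resulting function $G$ of Lemma 4.3. Let $Q_{\mathbf z}$ be the law obtained by using $P_{q(x)}(\cdot|y)$ instead. Both laws have countable support, and $Q_{\mathbf z}$ can be computed without knowing $f$ or $\nu$. Lemmas 4.3 and 4.4, with the additivity of $\mathcal K$ and the data processing inequality, give

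$$E\int\|g-f\|_\nu^2\,dP_{\mathbf z}(g)\le C\kappa,\qquad E\,\mathcal K(P_{\mathbf z},Q_{\mathbf z})\le6W_\nu(q).$$

Apply Lemma 2.1 to $q$, $Q_{\mathbf z}$ and the $N$ points of $\mathbf z'$, taking $P=P_{\mathbf z}$ in (2.4). By (2.1), $\nu(X)E(N+1)^{-1}\le\delta$. Hence

$$E\int\theta\,(f-\hat u)^2\,d\nu\le6\delta W_\nu(q)+C\kappa L,\qquad\theta:=\min\{\ell(q),\ell(\hat u)\}.\tag{4.5}$$

Put $q^+:=(1-\delta)\hat u+\delta q$. The concavity of $u(1-u)$ gives

$$\ell(q^+)\le\theta+\ln(1/\delta)\le\lambda\theta.$$

In particular, $\ell(q^+)\le\ell(q)+B$. By convexity, $(f-q^+)^2\le(f-\hat u)^2+\delta(f-q)^2$. Together with (4.5), these inequalities give

$$EW_\nu(q^+)\le\lambda\big(7\delta W_\nu(q)+C\kappa L\big),$$

which proves (4.4). □

### 4.4 Proof of Theorem 4.1

Let $\mu$ be the unknown marginal. From the first half of the data take a sample $\Pi(m\mu/16,f)$, and give its points independent marks, uniform on $[0,7B]$. Put $\nu:=m\mu/(112B)$.

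We maintain a current estimate $q$, and write $W(R):=\int_R\ell(q)(f-q)^2\,d\nu$. A *step of length $\tau\le1$ on $R\subset X$* takes, at each $x\in R$, the sample points whose marks lie in the next unused interval of length $B\tau$. It applies Proposition 4.5 to them and replaces $q$ by $q^+$ on $R$.

The set $R$ may depend on earlier steps. We shall check that the total length used at any point is at most $7$. By the independence of Poisson increments, the data of a step then have conditional law $\Pi(B\tau\nu|_R,f)$. Let $\alpha$ and $\beta$ be the values of $E[\tau W(R)]$ before and after the step. If $\ell(q)\le L$ on $R$, then

$$\beta\le\alpha/8+C_0\kappa L.\tag{4.6}$$

Put $C_1:=16C_0$ and $n_0:=\lceil\log_2m\rceil$. Let $J=2^r$, with $r\ge1$, be the least power of two satisfying $2^J\ge2+B(n_0+1)$. Let $j_0$ be the least integer with $2^{j_0}\ge B(r+1)$. For large $m$,

$$j_0\le J\le C\ln\ln m,\qquad r\le C\ln\ln\ln m.$$

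We construct decreasing sets $\Lambda_J\supset\dots\supset\Lambda_{j_0}$ such that, at the start of stage $j$,

$$\ell(q)\le2^j\ \text{ on }\Lambda_j,\qquad EW(\Lambda_j)\le C_1\kappa J2^j.\tag{4.7}$$

**Initial phase.** Start with $q\equiv1/2$. Make steps on $X$ of lengths $2^{-i}/J$, for $i=n_0,n_0-1,\dots,0$. Throughout, $\ell(q)\le2^J$. The first step has $\alpha\le1$, and each later $\alpha$ is twice the preceding $\beta$. By (4.6), all these numbers are at most $C_1\kappa2^J$. Thus (4.7) holds for $j=J$ with $\Lambda_J:=X$.

**Stage $j$, for $j=J,\dots,j_0+1$.** Put $R_0:=\Lambda_j$. For $k=0,\dots,r$, make a step of length $2^k/J$ on $R_k$, and then put

$$R_{k+1}:=\{x\in R_k:\ell(q(x))>2^{j-1}\}.$$

During the stage, $\ell(q)\le2^j+B(r+1)\le2^{j+1}$ on $\Lambda_j$. Let $\alpha_k,\beta_k$ be the quantities in (4.6) for step $k$. We have $\alpha_0\le C_1\kappa2^j$ and $\alpha_{k+1}\le2\beta_k$. By induction,

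$$\beta_k\le C_1\kappa2^{j-2}\quad(0\le k\le r),\qquad\alpha_k\le C_1\kappa2^{j-1}\quad(1\le k\le r).\tag{4.8}$$

Just before each step with $k\ge1$, every point $x\in R_k$ *records* its current value $q(x)$ with weight $2^k/J$. At that moment $\ell(q)>2^{j-1}$ on $R_k$. Hence (4.8) gives the unweighted bound

$$E\int_{R_k}\frac{2^k}J\,(f-q)^2\,d\nu\le C_1\kappa.\tag{4.9}$$

At the end of the stage, we *retire* the points whose records, over all stages so far, have total weight at least $1$. The remaining points of $\Lambda_j$ form $\Lambda_{j-1}$.

Every point of $R_r$ is retired, because $2^r/J=1$. Each point of $\Lambda_{j-1}$ therefore belongs to some $R_k\setminus R_{k+1}$, and its value has not changed since step $k$. It follows that $\ell(q)\le2^{j-1}$ on $\Lambda_{j-1}$, and that

$$EW(\Lambda_{j-1})\le\sum_kJ2^{-k}\beta_k\le C_1\kappa J2^{j-1}.$$

This is (4.7) for $j-1$.

**Last stage.** Make steps of lengths $2^k/J$, $k=0,\dots,r$, on the whole of $\Lambda_{j_0}$. The proof of (4.8) applies unchanged. The last step has length $1$, and $\ell\ge1$, so at the end

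$$E\int_{\Lambda_{j_0}}(f-q)^2\,d\nu\le C_1\kappa2^{j_0}\le C\kappa r.\tag{4.10}$$

We can now check the total length used at a point. The initial phase uses at most $1$. The steps with $k=0$ in the stages $j>j_0$ use at most $1$. The recorded steps use less than $3$, since each stage adds less than $2$ and a point is retired once its total reaches $1$. The last stage uses at most $2$. The sum is at most $7$, as required.

**The estimator.** At a retired point, let $\hat f^a$ be the weighted average of its records. On $\Lambda_{j_0}$, let $\hat f^a$ be the final $q$. The records of a retired point have total weight at least $1$. By convexity, its squared error is therefore at most the weighted sum of the squared errors of its records.

There are at most $Jr$ recorded steps. Summing (4.9) over them and adding (4.10) gives $E\|f-\hat f^a\|_\nu^2\le C\kappa Jr$. Equivalently,

$$E\|f-\hat f^a\|_\mu^2\le CJr\big(\bar e_m(\Theta)^2+1/m\big),\qquad f\in\Theta^a.$$

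Finally, construct $\hat f^a$ for each multiple $a\in[0,1]$ of $1/(100m)$. The corresponding sets $\Theta^a$ cover $\Theta$. Aggregate these $100m+1$ functions by (2.6), using the second half of the data. The resulting estimator satisfies, for all $\mu$ and all $f\in\Theta$,

$$E\|f-f_{\mathbf z}\|_\mu^2\le CJr\,\bar e_m(\Theta)^2+C\,\frac{Jr+\ln m}m.$$

This implies (4.1). □

**Remark 4.6** Suppose that all members of $\Theta$ take values in $[t,1-t]$ for some $t>0$. Truncating $q$ to this interval after each step does not increase $W$, and it keeps $\ell(q)\le\ell(t)$. The initial phase alone, with lengths $2^{-i}$ and followed by the final aggregation, then gives

$$e_m(\Theta)\le C(t)\big(\bar e_m(\Theta)+\sqrt{\ln m/m}\big).$$

Priors such as those of §3 must therefore take values close to an endpoint of $Y$.
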